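\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Sharp Singularity Bounds for General Ginibre and Wigner Matrices: Jump Bounds Near One or Small Second Jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the distribution functions of the independent entries of a real $n\times n$ matrix have no jump larger than $\kappa$. The distributions may differ from one another, may depend on $n$, and need not have moments. We show that if $\kappa=\kappa_n$ exceeds an absolute constant $\kappa_0<1$, then the probability of singularity is at most $(1+o(1))(1-\exp(-n\kappa^{n-1}))$ for Wigner matrices and at most $(1+o(1))(1-\exp(-2n\kappa^{n}))$ for Ginibre matrices. Both bounds are attained. They also hold for $\kappa\ge a$, with any fixed $a>0$, if the second biggest jumps are small in terms of $a$. In particular, $n(1-\kappa)-\log n\to\infty$ is the exact condition on $\kappa$ for all such matrices to be asymptotically almost surely non-singular.

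\textit{Key terms:} Concentration function, Kneser inequality, random graph, sharp threshold, singularity probability, symmetric random matrix.
\end{abstract}

\section{Introduction and main results}

A real $n\times n$ random matrix $G_n=(\xi_{ij})$ is called a \emph{Ginibre matrix} if its entries are independent. A real symmetric random matrix $W_n=(\xi_{ij})$ is called a \emph{Wigner matrix} if the entries above the diagonal are independent and the diagonal is independent of them. For Wigner matrices, hypotheses on the entries never concern the diagonal. The \emph{jumps} of an entry are the masses of its atoms, listed in non-increasing order with repetitions. All distributions may depend on $i$, $j$ and $n$.

Koml\'os \cite{Ko} proved that Ginibre matrices with uniform $0/1$ entries are asymptotically almost surely non-singular, and Costello, Tao and Vu \cite{CTV} did the same for Wigner matrices. Manrique, P\'erez-Abreu and Roy \cite{MPR} obtained rates that depend on the distributions only through their biggest jump.

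\begin{proposition}[Manrique, P\'erez-Abreu and Roy]\label{old}
Fix $\kappa<1$ and $\epsilon\in(0,1)$. If all jumps are at most $\kappa$, then
\[
\Pr\{\det G_n=0\}=O(n^{-1/2}),\qquad \Pr\{\det W_n=0\}=O(n^{-(1-\epsilon)/4}).
\]
\end{proposition}

Both probabilities are now known to be exponentially small. For Ginibre matrices this is due to Bourgain, Vu and Wood \cite{BVW}, with another proof by Hunter, Kwan and Sauermann \cite{HKS}. For Wigner matrices it was proved by Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} for random signs, and recently by Liang, Yu and Yu \cite{LYY} in general.

\begin{proposition}[Bourgain, Vu and Wood; Liang, Yu and Yu]\label{best}
Fix $\kappa<1$. There is $c_\kappa>0$ such that, if all jumps are at most $\kappa$, each of $G_n$ and $W_n$ is singular with probability at most $2e^{-c_\kappa n}$.
\end{proposition}

Sharp results are available for particular distributions. For Ginibre matrices, Tikhomirov \cite{Ti} found the exponential rate for signs. The first-order asymptotics are known for i.i.d.\ entries with a fixed finitely supported law \cite{JSS,HSW} and for sparse Bernoulli entries \cite{LT,Hu}. For Wigner matrices, the exponential rate for i.i.d.\ uniform or biased signs is determined in \cite{OA}. The threshold $\log n/n$ for non-singularity is known for $0/1$ matrices \cite{ABE,BR}. Costello and Vu \cite{CV} treat random sparsifications of a fixed matrix of nonzero weights, and raise the case of general independent entries in their Section 10.

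Here we ask for the largest singularity probability that a given bound on the jumps permits. If the entries vanish with probability $\kappa$, a Wigner matrix with zero diagonal has on average $n\kappa^{n-1}$ zero rows. We show that, in the ranges described below, no other choice of distributions is asymptotically worse.

\paragraph{1.1 Main results}
We say that the entries satisfy $H(\kappa,\eta)$ if all their jumps are at most $\kappa$ and at least one of the following holds:
\begin{center}
(i) $\kappa\ge1-\eta$;\qquad (ii) the second biggest jump of every entry is at most $\eta$.
\end{center}
Condition (i) restricts only the number $\kappa$. It places no further restriction on the distributions.

\begin{theorem}[Sharp universal bound]\label{main}
For every $a\in(0,1)$ there is $\eta>0$ with the following property. Let $\kappa=\kappa_n\in[a,1)$, and let the entries of $G_n$ and $W_n$ satisfy $H(\kappa,\eta)$. Then, as $n\to\infty$,

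a) $\Pr\{\det G_n=0\}\le(1+o(1))\bigl(1-\exp(-2n\kappa^{n})\bigr)$;

b) $\Pr\{\det W_n=0\}\le(1+o(1))\bigl(1-\exp(-n\kappa^{n-1})\bigr)$.

\noindent Equality holds if each entry vanishes with probability $\kappa$ and, in b), the diagonal is zero. If $n\kappa^n\to0$, then in both ensembles the probability of being singular without having a zero row or column is $o(n\kappa^n)$.
\end{theorem}

Most of the work goes into showing that long linear dependencies are much rarer than a zero row.

\begin{theorem}\label{long}
For every $a\in(0,1)$ and $\Lambda>0$ there are $\eta,C_0>0$ with the following property. Let $\kappa=\kappa_n\in[a,1)$, with $n\kappa^{n-1}$ bounded, and assume $H(\kappa,\eta)$. Consider the event that the matrix is singular, although any $\lceil C_0/(1-\kappa)\rceil$ of its rows, and any that many of its columns, are linearly independent. For large $n$ this event has probability at most $e^{-\Lambda(1-\kappa)n}$, a) for $G_n$, and b) for $W_n$.
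\end{theorem}

A bound on the jumps remains valid when it is increased. Taking $a=1/2$ and $\kappa_0=\max(1/2,1-\eta)$ in Theorem \ref{main} therefore gives the following.

\begin{proposition}\label{all}
There is an absolute constant $\kappa_0<1$ such that, whenever all jumps are at most $\kappa=\kappa_n<1$, the upper bounds of Theorem \ref{main} hold with $\max(\kappa,\kappa_0)$ in place of $\kappa$. In particular, $G_n$ and $W_n$ are asymptotically almost surely non-singular if $n(1-\kappa)-\log n\to\infty$.
\end{proposition}

\begin{remark}
a) For $\kappa\ge\kappa_0$, Theorem \ref{main} has the same hypotheses as Propositions \ref{old} and \ref{best}. It gives the optimal exponent, polynomial factor and leading constant, and it allows $\kappa_n\to1$ at any speed. By the equality case, the last condition in Proposition \ref{all} cannot be weakened.

b) For example, let a random graph have independent edges with probabilities $p_{ij}\in[p,1-p]$, where $p=p_n\le1-\kappa_0$. Its adjacency matrix is singular with probability at most $(1+o(1))n(1-p)^{n-1}$. This remains true after giving the edges arbitrary nonzero weights and adding any deterministic symmetric matrix.

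c) Some condition such as (i) or (ii) is necessary. For uniform signs $\kappa=1/2$, and two equal rows occur with probability of order $n^22^{-n}$. When neither condition holds we obtain only Proposition \ref{all}, and we do not determine the optimal bound. Our constant $\eta$ is very small.
\end{remark}

The proofs use several earlier ideas. Decomposition into two-point laws was applied to this problem in \cite{BG}. Conditioning on a typical number of nonzero entries, in order to get below the probability of a zero row, comes from \cite{LT,JSS}. Counting vectors through sampled linear relations is the method of Kahn, Koml\'os and Szemer\'edi \cite{KKS} and Tao and Vu \cite{TV}. It rests on a sumset argument of Hal\'asz \cite{Ha}; a gain exponential in the codimension appears in \cite{HKSS}. Replacing a symmetric matrix by an off-diagonal block comes from \cite{CJMS}. Liang, Yu and Yu \cite{LYY}, whose argument is the closest to ours, combine this replacement with sampled relations and a few exposed rows.

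An auxiliary block with independent entries, as in \cite{LYY}, has zero rows and columns too often to yield Theorem \ref{long}. We use instead a tall block made of random walks of fixed length, run along both its rows and its columns. We then estimate its rank jointly with the linear equations that it must satisfy.

\section{Preliminaries on concentration inequalities}

Write $p=1-\kappa$, $\lambda=n\kappa^{n-1}$ and $[n]=\{1,\dots,n\}$. A \emph{pivot set} of a $d$-dimensional affine subspace is a set of $d$ coordinates onto which it projects bijectively. We use three classical inequalities.

\begin{lemma}\label{classical}
a) (Kolmogorov--Rogozin \cite{Ro}.) If $Y_i$ are independent real random variables with biggest jumps $\kappa_i$, then $\sup_z\Pr\{\sum Y_i=z\}\le C(\sum(1-\kappa_i))^{-1/2}$, with $C$ absolute.

b) (Kneser \cite{Kn}.) If $O_1,\dots,O_r$ are nonempty open subsets of a torus with Haar probability measure $|\cdot|$, then $|O_1+\dots+O_r|\ge\min(1,\sum|O_i|)$.

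c) (Finner \cite{Fi}.) If events $\mathcal E_i$ are determined by independent variables, and each variable enters at most two events, then $\Pr\{\bigcap\mathcal E_i\}\le\prod\Pr\{\mathcal E_i\}^{1/2}$.
\end{lemma}

We first simplify the distributions. Let $q$ be a large integer, $\sigma=1/q$ and $\eta=\sigma^2$. Call a Ginibre or Wigner matrix \emph{standard} if
\[
\xi_{ij}=\mu_{ij}+\delta_{ij}d_{ij},
\]
where $M=(\mu_{ij})$ is deterministic, the $\delta_{ij}$ are Bernoulli with mean $p$, all variables are independent (up to symmetry), and one of the following holds:
\begin{itemize}
\item[(S)] $p\le\sigma$, and every $d_{ij}$ is a nonzero constant;
\item[(D)] $p>\sigma$, and every $d_{ij}$ is uniform on a set of $q$ numbers.
\end{itemize}
The diagonal of a standard Wigner matrix is deterministic. A position with $\delta_{ij}=1$ is a \emph{mark}. The entries of a standard matrix have jumps at most $1-p/2$.

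\begin{lemma}\label{reduce}
Under $H(\kappa,\eta)$, the law of the matrix is a mixture of laws of standard matrices.
\end{lemma}

\begin{proof}
A law with jumps at most $1/k$ is a mixture of uniform laws on $k$ points. Indeed, for $U$ uniform on $(0,1)$, its quantiles at $(U+i)/k$, $0\le i<k$, are almost surely distinct. Let $F$ be the law of an entry and $\kappa'\le\kappa$ its biggest jump.

Suppose $p\le\sigma$. If $\kappa'\le1/2$, then $F$ is a mixture of uniform two-point laws. Otherwise it is a mixture of two-point laws with masses $\kappa'$ and $1-\kappa'$. In either case the masses lie in $[p,1-p]$. Such a two-point law is a mixture of the two laws on the same points with masses $p$ and $1-p$. This gives (S).

Suppose $p>\sigma$, so that (ii) holds. Remove a biggest atom from $F$, if it has atoms, and normalize. The resulting law $F_1$ has jumps at most $\eta/p\le1/q$, and $F=\kappa F_0+pF_1$ for some law $F_0$. Sample $\mu_{ij}$ from $F_0$ and decompose $F_1$ as above. This gives (D).
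\end{proof}

From now on matrices are standard, and all estimates are uniform over such matrices. Unless stated otherwise, $\kappa\ge a$, $\lambda$ is bounded and $n$ is large. In case (S) we have $\lambda\ge ne^{-1.1pn}$, so in both cases
\begin{equation}\label{pn}
pn\ge0.9\log n .
\end{equation}
We attach to the matrix an extra independent row $x$ of the same type, with row index $0$.

\paragraph{Constants.} Fix $L\ge2$. Define $\alpha$ by $(80e\alpha)^{1/40}=e^{-L}$, and put $h=Lpn$ and $u=\lfloor\alpha pn/20\rfloor$. Choose a constant $\varepsilon\in(0,1/24)$ and then a constant integer $r\ge2$ so that
\begin{equation}\label{epsr}
(24\varepsilon)^{u/4}\le e^{-h}/8,\qquad r^{-\varepsilon u}\le e^{-h}/8 .
\end{equation}
Next choose $C_0$ large, then an integer $K$ large, and finally $\sigma$ small. Put
\[
m=\Bigl\lfloor\frac{\varepsilon\alpha n}{100}\Bigr\rfloor,\quad
t=\Bigl\lfloor\frac{pm}{40}\Bigr\rfloor,\quad
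t_1=\Bigl\lfloor\frac{t}{2r^2}\Bigr\rfloor,\quad
t_2=\Bigl\lfloor\frac{t_1}{5K^2}\Bigr\rfloor,\quad
s_0=\Bigl\lceil\frac{C_0}p\Bigr\rceil .
\]
The letters $C,c$ denote positive constants that may depend on $a$ and $L$, but \emph{never on $C_0$, $K$ or $\sigma$}.

\paragraph{Cells and walks.} In case (S) let $B=\lfloor p^{-1/2}\rfloor$ and $\beta=1/B$. In case (D) let $B=1$ and $\beta=\sigma$. Then $B\le\sqrt n$, $pB\le1$ and $1/n\le\beta\le2\sqrt\sigma$.

Let $Z\subset[n]$ with $|Z|\ge m$. Cut $Z$, in increasing order, into \emph{cells} of size $B$, discarding the remainder. A cell is \emph{active} in row $j$ if it contains exactly one mark of that row. Row $j$ is \emph{poor} for $Z$ if it has fewer than $p|Z|/2$ active cells. The number of active cells is binomial with mean at least $0.8p|Z|$, provided $j\notin Z$ in the Wigner case. Hence
\begin{equation}\label{poor}
\Pr\{j\text{ is poor for }Z\}\le e^{-p|Z|/20}.
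\end{equation}

Given that a cell is active, the random part of the row in that cell is $d_{ji}e_i$, with the position $i$ uniform in the cell. A vector with this law is a \emph{sample}; its point probabilities are at most $\beta$. A \emph{step} is the difference of two independent samples from one uniformly chosen cell of $Z$. The \emph{walk} $X^s_{j,Z}\in\R^Z$ is the sum of $s$ independent steps. To define walks for $j\in Z$ in the Wigner case, fix arbitrary $d_{jj}$ of the required type. Set
\[
\rho_j^s(v,Z)=\Pr\{X^s_{j,Z}\cdot v=0\}.
\]

All our random vectors take finitely many values. They therefore lie in a finitely generated torsion-free group $\Gamma$, whose dual $\T$ is a torus, and $\Pr\{Y=y\}=\int_\T\E\,\theta(Y-y)\,d\theta$. Any linear image of a step has a characteristic function with values in $[0,1]$. Consequently $\rho^s_j(v,Z)$ is non-increasing in $s$ and bounds every point probability of $X^s_{j,Z}\cdot v$.

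\begin{lemma}[Replacement by walks]\label{dom}
Let $(\xi_{j_li})_{i\in Z_l}$, $l=1,2,\dots$, be disjoint families of independent entries, and let $\Phi$ be a linear function of these entries. For every $y$,
\[
\Pr\{\Phi(\xi)=y,\text{ and each row }j_l\text{ has at least }2s_l\text{ active cells in }Z_l\}\le\Pr\{\Phi(X)=0\},
\]
where $X$ consists of independent walks $X^{s_l}_{j_l,Z_l}$.
\end{lemma}

\begin{proof}
Condition on the set of active cells and on the entries outside them. Fourier inversion bounds the probability of $\Phi(\xi)=y$ by $\int\prod|\varphi_\gamma|$. Here $\gamma$ runs over the active cells, and $\varphi_\gamma$ is the characteristic function of the image of a sample from $\gamma$.

Given their number, the active cells of family $l$ form a uniformly random subset of its cells. Keep $2s_l$ of them at random. By the inequalities of Maclaurin and Cauchy--Schwarz, the expected product for this family is at most
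\[
(\operatorname{mean}_\gamma|\varphi_\gamma|)^{2s_l}\le(\operatorname{mean}_\gamma|\varphi_\gamma|^2)^{s_l}.
\]
The right side is the characteristic function of the image of the walk. Multiply over $l$ and integrate.
\end{proof}

For $Q\subset Z$, the \emph{$Q$-data} of a walk consist of the cells of all its steps, the knowledge of which samples have position in $Q$, and the values of those samples. A step is \emph{$Q$-free} if at least half of its cell, and the positions of both its samples, lie outside $Q$. Let $\nu(Q)$ be the number of distinct cells used by $Q$-free steps. Given the $Q$-data, the other samples are independent, and those of $Q$-free steps have point probabilities at most $2\beta$.

\begin{lemma}\label{free}
Let $X=X^s_{j,Z}$ with $s\le p|Z|/2$, and let $0<\epsilon<1/24$.

a) Given the $Q$-data, $X$ has point probabilities at most $(2\beta)^{\nu(Q)}$.

b) If $|Q|\le\epsilon|Z|$, then $\Pr\{\nu(Q)\le\epsilon s\}\le(24\epsilon)^{s/2}$.

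c) If $U\subset\R^Z$ is a subspace with $\dim U\le\epsilon|Z|$, then $\Pr\{X\in U\}\le(24\epsilon)^{s/2}+(2\beta)^{\epsilon s}$.
\end{lemma}

\begin{proof}
For a), keep one sample of a free step in each of the $\nu(Q)$ cells and condition on all other samples. The cells are disjoint, so the value of $X$ prescribes each kept sample.

For b), let $g\ge0.8|Z|/B\ge s$ be the number of cells. A step fails to be free with probability at most $4|Q|/(gB)\le5\epsilon$. Expose the steps in order. While at most $\epsilon s$ cells have been counted, the next step fails to add one with probability at most $6\epsilon$. The event in b) requires at least $s/2$ such failures, so its probability is at most $2^s(6\epsilon)^{s/2}$.

For c), let $Q$ be a pivot set of $U$. The $Q$-data leave only one possible value of $X$ in $U$. Apply a) and b).
\end{proof}

The next inequality follows the pattern of the usual proof of the Pr\'ekopa--Leindler inequality. It gives a factor $1/r$ for each independent direction when a walk is shortened.

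\begin{lemma}[Comparison inequality]\label{comp}
Let $f_j$ be finitely many nonnegative characteristic functions on $\T$. Let $\Gamma_1,\dots,\Gamma_k$ be subgroups of $\Gamma$ whose sum is direct, and let $\ell\ge2$ be an integer. Let $Y_l\in\Gamma_l$ have a nonnegative characteristic function $\psi_l$ and satisfy $\Pr\{Y_l=0\}\le1/\ell$. Put
\[
O=\{\theta:1-f_j(\theta)<1/(2\ell^2)\text{ for all }j\}.
\]
If $s\ge2\ell^2s'$, then
\[
\int_O\prod_jf_j^s\prod_{l=1}^k\psi_l\le\ell^{-k}\int_\T\prod_jf_j^{s'}.
\]
\end{lemma}

\begin{proof}
Put $F=\mathbf 1_O\prod f_j^s$ and $G=\prod f_j^{s'}$. If $f_j$ is the characteristic function of $Y$, then $1-f_j(\theta)=\frac12\E|1-\theta(Y)|^2$. Hence $1-f_j(\theta_1+\dots+\theta_\ell)\le\ell\sum_i(1-f_j(\theta_i))$. Using $e^{-2y}\le1-y\le e^{-y}$ on $[0,1/2]$, we obtain
\begin{equation}\label{PL}
G(\theta_1+\dots+\theta_\ell)\ge\prod_{i=1}^\ell F(\theta_i)^{1/\ell}.
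\end{equation}

Consider, on any torus, bounded nonnegative lower semicontinuous functions with $G_0(\sum\theta_i)\ge\prod F_i(\theta_i)^{1/\ell}$, and weights $0\le w_i\le1$ with $\int w_i\le1/\ell$. We claim that
\begin{equation}\label{one}
\int G_0\ge\prod_{i=1}^\ell\Bigl(\ell\int F_iw_i\Bigr)^{1/\ell}.
\end{equation}
By homogeneity we may assume $\sup F_i=1$. For $0<y<1$, Kneser's inequality gives
\[
|\{G_0>y\}|\ge\sum_i\min(1/\ell,|\{F_i>y\}|)\ge\sum_i\int_{\{F_i>y\}}w_i .
\]
Integrating in $y$ and comparing arithmetic and geometric means proves (\ref{one}).

Choose a basis of $\Gamma$ adapted to the flag of subgroups $\Gamma\cap\mathbb Q(\Gamma_1+\dots+\Gamma_l)$. Then $\T=\T_1\times\dots\times\T_{k+1}$, and $\psi_l$ depends only on the first $l$ factors. Since the sum is direct, the integral of $\psi_l$ over $\T_l$ equals $\Pr\{Y_l=0\}$, whatever the earlier coordinates are. Set $\psi_{k+1}=1/\ell$.

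For $l=k+1,k,\dots,1$ in turn, replace $(F,G)$ by $(\ell\int_{\T_l}F\psi_l,\int_{\T_l}G)$. Each replacement preserves (\ref{PL}), by (\ref{one}), and preserves lower semicontinuity, by Fatou's lemma. After the last replacement, (\ref{PL}) is the assertion.
\end{proof}

Call $v$ \emph{spread} if $\rho^1_j(v,Z)\le1/2$ for every row $j$, including $j=0$, and every $m$-set $Z$ of its coordinates.

\begin{lemma}\label{gain}
If $v$ is spread and $|Z|=m$, then $\rho_j^{t_2}(v,Z)\ge(K/2)\rho_j^{t_1}(v,Z)$.
\end{lemma}

\begin{proof}
Let $f$ be the characteristic function of $X^1_{j,Z}\cdot v$, and let $s=\lfloor t_1/2\rfloor$. By Lemma \ref{classical}.a, $\int f^s\le Cs^{-1/2}\le1/K$. Lemma \ref{comp}, with $\ell=K$, $k=1$ and $\psi_1=f^s$, gives $\int_Of^{t_1}\le K^{-1}\int f^{t_2}$. Outside $O$ we have $f^{t_1}\le e^{-s/(2K^2)}f^{t_2}\le K^{-1}f^{t_2}$.
\end{proof}

\section{Proofs in the Ginibre case}

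The lemmas of this section are stated for both ensembles, since Section 4 needs them too. We write $A_D$ for the rows of $A$ indexed by $D$.

We begin with short dependencies. For a standard $n\times n$ matrix $A$, put
\[
\pi_s=\sup_b\Pr\{Av=b\text{ for some }v\text{ with }|\operatorname{supp}v|=s\},\qquad
s_1=\Bigl\lfloor\frac{pn\log(1/\beta)}{40\log n}\Bigr\rfloor .
\]

\begin{lemma}\label{short}
a) $\sum_{s_1<s\le s_0}\pi_s\le2e^{-h}$.

b) If $\lambda\to0$, then $\sum_{2\le s\le s_0}\pi_s=o(\lambda)$.

c) Suppose $\lambda\to\lambda_0\in(0,\infty)$. The probability that every column contains a mark, while some at most $s_0$ columns are linearly dependent, tends to $0$.
\end{lemma}

\begin{proof}
Fix the support $\Sigma$, with $|\Sigma|=s$. We use only the equations indexed outside $\Sigma$, which are independent in both ensembles. Let $\chi_s$ bound the point probabilities of every linear form in $s$ entries with nonzero coefficients. If the system is solvable, some at most $s$ of its equations have the same solution set as the whole system. Expose these equations and select a solution with support $\Sigma$. The others must hold for this solution, so
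\begin{equation}\label{crude}
\pi_s\le\binom ns\sum_{i\le s}\binom ni\,\chi_s^{\,n-2s}.
\end{equation}

In case (D), $s_0$ is bounded and $s_1\to\infty$, so the sum in a) is empty. Part c) does not arise. The squares of the jumps of an entry sum to at most $\kappa^2+2p\sigma\le\kappa(1-a\sigma/2)$. By Cauchy--Schwarz, this number is an admissible $\chi_s$ for $s\ge2$. Now (\ref{crude}) gives b).

Assume (S). Let $w_s=1-ps\kappa^{s-1}$ be the probability that $s$ positions do not contain exactly one mark. For $s>1/(10p)$ we may take $\chi_s=0.96$. Indeed, condition on all but $s'=\lfloor1/(10p)\rfloor$ terms. The random part of the remaining sum vanishes with probability at most $w_{s'}\le0.96$, and is nonzero with probability at most $0.1$. Since $s_0=o(n)$, these values of $s$ contribute at most $e^{-n/30}$ by (\ref{crude}). This is at most $e^{-h}$ and is $o(\lambda)$.

Let $s\le1/(10p)$. For a subspace of dimension at most $d$ and $0<y<1$,
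\begin{equation}\label{supports}
\sum_Ty^{|T|}\le(1-y)^{-d},
\end{equation}
where $T$ runs over the distinct supports of its vectors. This follows by induction on the number of coordinates. A coordinate that vanishes on the subspace can be dropped. Otherwise, supports omitting it contribute at most $(1-y)^{-(d-1)}$, and supports containing it at most $y(1-y)^{-d}$.

For a solution $v$, let $T$ be the support of $Mv-b$ outside $\Sigma$. Each row in $T$ must have a mark in $\Sigma$. No other row outside $\Sigma$ can have exactly one mark in $\Sigma$. Thus the probability for the given $\Sigma$ is at most
\begin{equation}\label{Tsum}
w_s^{n-s}\sum_T(ps/w_s)^{|T|}\le w_s^{n-s}(1-ps/w_s)^{-s-1}.
\end{equation}
Since $0.9\le\kappa^s\le w_s\le\kappa^s(1+p^2s^2)$, we obtain
\[
\pi_s\le\bigl(C\lambda e^{np^2s}/s\bigr)^s .
\]

If $pn\ge10\log n$, this is at most $e^{-0.7pns}$. Parts a) and b) follow, because $s_1\ge2L$ and $\lambda\ge e^{-1.1pn}$. If $pn<10\log n$, it is at most $(C\lambda/s)^s$ for $s\le\sqrt n$, and at most $e^{-s}$ for $s>\sqrt n$, by (\ref{pn}). Here $s_1\ge c\log n$, $e^{-h}\ge n^{-10L}$ and $\lambda\ge n^{-10}$, so a) and b) follow again.

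In c) we have $p\sim\log n/n$. By the bounds just proved, it suffices to show that a set $\Sigma$ of fixed size $s$ contributes $o(n^{-s})$. Note that $w_s^{n-s}=O(n^{-s})$. A mark inside $\Sigma\times\Sigma$ multiplies (\ref{Tsum}) by $O(p)$. The terms with $T\ne\emptyset$ contribute $O(pn^{-s})$, by (\ref{supports}). The case where $T=\emptyset$ and some row outside $\Sigma$ has a mark in $\Sigma$ contributes at most $w_s^{n-s}-\kappa^{s(n-s)}=O(np^2n^{-s})$.
\end{proof}

\begin{lemma}\label{spread}
Fix $b$. The probability that $A$ is invertible and $A^{-1}b$ has at least $s_0$ nonzero coordinates but is not spread is at most $e^{-(L+3)n}$.
\end{lemma}

\begin{proof}
Suppose $\rho^1_j(v,Z)>1/2$. In case (D), at least $m/4$ coordinates of $v$ vanish. In case (S), choose in each cell a largest subset on which $i\mapsto d_{ji}v_i$ is constant. Together these subsets contain more than half of the elements of the cells. In both cases $v$ lies in one of at most $(n+1)3^n$ deterministic subspaces $V$ of codimension at least $m/8$.

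Fix $V$ and the support $\Sigma$ of $v=A^{-1}b$. Since $A$ is invertible, some set $D$ of at most $n-m/8$ rows is injective on $V\cap\R^\Sigma$. Fix $D$ and expose the entries in $D\times\Sigma$. They determine $v$.

If at least $m/16$ indices lie outside $D\cup\Sigma$, let $J$ be the set of these indices and let $\Sigma'=\Sigma$. Otherwise split $\Sigma\setminus D$ into sets $J,\Sigma'$ of size at least $m/40$. In either case $J\cap\Sigma'=\emptyset$, $|\Sigma'|\ge s_0$, and the block $J\times\Sigma'$ is unexposed. Condition on all other entries. The equations indexed by $J$ are then independent, and each holds with probability at most $CC_0^{-1/2}$, by Lemma \ref{classical}.a. The total is at most $(n+1)12^n(CC_0^{-1/2})^{m/40}$, which suffices for large $C_0$.
\end{proof}

Call $v$ \emph{structured} if it is spread and $\rho_0^t(v,Z)\ge e^{-h}$ for \emph{every} $m$-set $Z$ of its coordinates. The central estimate is the following.

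\begin{proposition}\label{key}
Let $R\subset[n]$ with $|R|\ge\alpha n/2$. Let $A$ be a standard Ginibre or Wigner matrix indexed by $R\times R$, and let $b\in\R^R$. Then
\[
\Pr\{A\text{ is invertible and }A^{-1}b\text{ is structured}\}\le e^{-(L+5)n}.
\]
\end{proposition}

We set up the proof for both ensembles. Let $X_Z^s$ be the walk $X^s_{j,Z}$ with a random row $j$, which equals $0$ with probability $1/2$ and is otherwise uniform on $R$. Put $\rho(v,Z)=\Pr\{X^{t_1}_Z\cdot v=0\}$. For structured $v$ and $|Z|=m$ we have $\rho(v,Z)\ge e^{-h}/2$.

Let $\cR$ be the event that, for every $Z\subset R$ with $|Z|\ge m$, at most $C_1/p$ rows are poor for $Z$. In the Wigner case only rows outside $Z$ are counted. By (\ref{poor}), for a suitable $C_1=C_1(L)$,
\begin{equation}\label{regular}
\Pr\{\cR^c\}\le4^ne^{-C_1m/20}\le e^{-(L+6)n}.
\end{equation}

\begin{lemma}[Counting structured solutions]\label{count}
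There is a deterministic list of at most $e^{Cn}$ tuples $(D,I_1,I_2,\tau,\cV)$ with the following properties. The sets $D,I_1,I_2\subset R$ are disjoint, $|D|<8m$, $|I_1|=|I_2|=m$, and $e^{-h}/4\le\tau\le1$. The set $\cV$ is a finite subset of $U_0=\{v:A_Dv=b_D\}$, determined by $A_D$ and empty unless the rows of $A_D$ are linearly independent. Moreover:

a) $\displaystyle\Pr\{\cR,\ A\text{ invertible},\ A^{-1}b\text{ structured}\}\le e^{-pn^2/2}+2\sum_{\rm list}\Pr\{\cR,\ Av=b\text{ for some }v\in\cV\}$.

b) Every $v\in\cV$ satisfies $\rho(v,I_1)<2\tau$ and $\rho(v,I_2)<2\tau$.

c) For $0\le d\le|R|-|D|$, an affine subspace of $U_0$ of dimension at most $d$ contains at most $e^{Cn}\tau^{-d}(K/4)^{10m-d}$ points of $\cV$.
\end{lemma}

\begin{proof}
\emph{Step 1: sampled relations.} For structured $v$, let $\tau_0$ be the power of $2$ such that
\begin{equation}\label{minmax}
\tau_0\le\min_{P\subset R,\,|P|=8m}\ \max_{Z\subset P,\,|Z|=m}\rho(v,Z)<2\tau_0 .
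\end{equation}
Then $\tau_0\ge e^{-h}/4$. We treat each of the $O(h)$ values of $\tau_0$ separately. By Lemma \ref{free}.c, there is $\varepsilon_1=\varepsilon_1(L)>0$ such that, for small $\sigma$, we have $\Pr\{X_Z^{t_1}\in U\}\le\tau_0/2$ whenever $|Z|=m$ and $\dim U\le\varepsilon_1m$.

For each $m$-set $Z$, draw a pool $\cY_Z$ of $\lceil40n/\tau_0\rceil$ independent copies of $X_Z^{t_1}$. Say that $v$ is \emph{captured} if, for every $Z$ with $\rho(v,Z)\ge\tau_0$, the pool $\cY_Z$ contains $\lceil\varepsilon_1m\rceil$ linearly independent vectors orthogonal to $v$. Until that many have been found, each draw supplies a new one with probability at least $\tau_0/2$. By Chernoff's inequality, a given $v$ is captured with probability at least $1-2^ne^{-2n}\ge1/2$. By averaging, we can fix the pools so that captured solutions account for at least half of the probability in a) at level $\tau_0$.

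Let $v$ be captured, and start with the coordinate set $R$. As long as at least $8m$ coordinates remain, choose among them an $m$-set $Z$ with $\rho(v,Z)\ge\tau_0$. Take $\lceil\varepsilon_1m\rceil$ independent vectors of $\cY_Z\cap v^\perp$ and delete a pivot set of their span. The process ends after at most $C$ rounds. The chosen vectors form a block triangular system, so they are linearly independent.

Their orthogonal complement $V$ contains $v$ and has dimension less than $8m$. The union $\cY$ of the pools used has size at most $Cn/\tau_0$. There are at most $e^{Cn}$ possibilities for $\cY$ and, by (\ref{pn}), at most $e^{Cpn^2}$ possibilities for $V$.

\emph{Step 2: the rows that determine $v$.} We claim that on $\cR$, apart from an event of probability $e^{-pn^2}$, the following holds. For each possible $V$ with $\dim V>6m$ and each $8m$-set $P$, the rows outside $P$ have rank at least $2m$ on $V$.

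If this fails, there is a set $D'$ with $|D'|<2m$ such that all rows outside $P$ vanish on $V\cap\ker A_{D'}$. Fix $V,P,D'$ and expose $A_{D'}$. Choose an $m$-dimensional subspace of $\{w\in V:A_{D'}w=0,\ w_{D'}=0\}$, a pivot set $Q$ for it, and an $m$-set $Q'\subset R$ disjoint from $P\cup D'\cup Q$. The block $Q'\times Q$ is unexposed, and its entries are prescribed by the other entries of the rows in $Q'$. On $\cR$ it contains at least $pm^2/4$ active cells. The probability is thus at most $\beta^{pm^2/4}$. For small $\sigma$, a union bound proves the claim.

Let $P$ attain the minimum in (\ref{minmax}). Since $A$ is invertible, its rows span the dual of $V$. By the claim, they contain a basis of this dual, indexed by a set $D$, with $|D\cap P|\le6m$. Let $I_1$ minimize $\rho(v,\cdot)$ among the $m$-subsets of $R\setminus D$, and let $I_2$ do so in $R\setminus(D\cup I_1)$. At least $m$ elements of $P$ lie outside $D\cup I_1$, so $\rho(v,I_2)<2\tau_0$. Let $\tau$ be the power of $2$ with $\tau\le\rho(v,I_2)<2\tau$. Then $e^{-h}/4\le\tau\le\tau_0$.

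For each choice of $(\tau_0,\cY,D,I_1,I_2,\tau)$, let $\cV$ consist of the spread vectors $v\in U_0$ such that:
\begin{itemize}
\item $v$ is the only point of $U_0$ orthogonal to some subset of $\cY$;
\item b) holds, and $\rho(v,Z)\ge\tau$ for every $m$-set $Z\subset R\setminus(D\cup I_1)$.
\end{itemize}
Put $\cV=\emptyset$ if the rows of $A_D$ are dependent. This gives a) and b).

\emph{Step 3: the count.} Let $n_d$ be the largest number of points of $\cV$ in a $d$-dimensional affine subspace $U\subset U_0$. Each such point is singled out in $U$ by $d$ vectors of $\cY$. Hence
\[
n_d\le(Cn/\tau)^d/d!\le e^{Cn}\tau^{-d},
\]
which proves c) for $d\le10m$.

If $d>10m$, a pivot set of $U$ contains an $m$-set $Z$ disjoint from $D\cup I_1$. A nonzero vector supported on $Z$ defines a non-constant function on $U$, so it is orthogonal to at most $n_{d-1}$ points of $U\cap\cV$. By Lemma \ref{free}.c, with $\epsilon$ small in terms of $K$ and then $\sigma$ small, $\Pr\{X_Z^{t_2}=0\}\le\tau$. Lemma \ref{gain} now gives, for each $v\in\cV$,
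\[
\Pr\{X_Z^{t_2}\cdot v=0,\ X_Z^{t_2}\ne0\}\ge K\tau/4 .
\]
Summing over $v\in U\cap\cV$ yields $n_d\le4n_{d-1}/(K\tau)$, and c) follows.
\end{proof}

By b), $\sum_{j\in R}\sum_{l=1}^2\rho_j^{t_1}(v,I_l)\le8n\tau$ for $v\in\cV$. Since $y\le e^y$, for every $J'\subset R$ and all choices $l(j)\in\{1,2\}$ we get
\begin{equation}\label{product}
\prod_{j\in J'}\rho_j^{t_1}(v,I_{l(j)})\le e^{8n}\tau^{|J'|}.
\end{equation}
Poor rows can be discarded at an acceptable cost, because
\begin{equation}\label{discard}
\tau^{-4C_1/p}\le e^{Cn}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{key} for Ginibre matrices]
Fix a tuple and expose $A_D$. Fix also the set of rows that are poor for $I_1$, at a cost $2^n$. The unexposed rows are independent. By Lemma \ref{dom}, (\ref{product}) and (\ref{discard}), each $v\in\cV$ contributes at most $e^{Cn}\tau^{|R|-|D|}$. Lemma \ref{count}.c with $d=|R|-|D|$ therefore bounds the sum in Lemma \ref{count}.a by $e^{Cn}(K/4)^{-\alpha n/4}$. Choose $K$ large and add (\ref{regular}).
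\end{proof}

The Wigner case of Proposition \ref{key} is proved in Section 4. The next lemma holds in either ensemble once the corresponding case is known.

\begin{lemma}\label{anti}
Let $A$ be a standard $n\times n$ matrix, and fix $b\in\R^n$ and $\Omega\subset[n]$. Outside an event of probability $e^{-(L+2)n}$, the following holds. If $A$ is invertible and $v=A^{-1}b$ has at least $s_0$ nonzero coordinates, then
\[
\sup_z\Pr_x\Bigl\{\sum_{i\in\Omega}x_iv_i=z,\ x\text{ has at least }pn/10\text{ marks in }\Omega\Bigr\}\le ne^{-h}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{spread} we may assume that $v$ is spread. We first exclude the event that $v_{R_0}$ is structured for some $R_0$ with $|R_0|\ge\alpha n$.

In the Ginibre case put $R=R_0$. The columns outside $R$ contain an invertible square submatrix of size $n-|R|$. Let $R'$ be the set of rows that it does not use.

In the Wigner case, a symmetric matrix has an invertible principal submatrix of size equal to its rank, and the corresponding rows determine all other entries. Hence the probability that some principal submatrix of $A$ has corank at least $\alpha n/2$ is at most $3^n(1-p/2)^{cn^2}\le e^{-(L+5)n}$. Assume that there is none, and start with $F=[n]\setminus R_0$. If $A_{F\times F}w=0$ with $w\ne0$, then $A_{\{j\}\times F}w\ne0$ for some $j\notin F$. Adjoining $j$ raises the rank by two and so lowers the corank by one. After fewer than $\alpha n/2$ such steps $A_{F\times F}$ is invertible. Put $R=R'=[n]\setminus F$.

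In both cases, fix $R,R'$ and condition on the entries outside $R'\times R$. The Schur complement $A'$ of the invertible submatrix equals $A_{R'\times R}$ plus a deterministic matrix, which is symmetric in the Wigner case. So $A'$ is standard and invertible, and $A'v_R=b'$ for a deterministic $b'$. Proposition \ref{key}, after relabelling the rows, bounds the excluded event by $4^ne^{-(L+5)n}$.

We can now select greedily disjoint $m$-sets $Z_l\subset\Omega$ with $\rho_0^t(v,Z_l)<e^{-h}$, until fewer than $\alpha n$ elements of $\Omega$ remain. At most $2\alpha n$ elements of $\Omega$ lie outside the cells of these sets. They carry at least $pn/40$ marks of $x$ with probability at most $(80e\alpha)^{pn/40}=e^{-h}$.

Let $Y$ count the marks lying in cells with two or more marks. In case (D), $Y=0$. In case (S), with $y=(pB)^{-1/2}$,
\[
\E y^Y\le\bigl(1+(pBy)^2\bigr)^{n/B}\le e^{pn}.
\]
Hence $\Pr\{Y\ge pn/40\}\le e^{pn}(pB)^{pn/80}\le e^{-h}$, since $pB\le\sqrt\sigma$.

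Outside these two events, $pn/10$ marks produce at least $pn/20$ active cells. Some $Z_l$ then contains at least $2t$ of them. By Lemma \ref{dom}, the probability in the statement is at most $(2+n/m)e^{-h}\le ne^{-h}$.
\end{proof}

It is convenient to prove Theorem \ref{long} for matrices of size $n+1$. Split the $n$ indices other than $i$ into a first and a second half. Call row $i$ \emph{typical} if it is poor for neither half. A typical row has at least $pn/5$ active cells in each half. By (\ref{poor}) and Lemma \ref{classical}.c, in both ensembles
\begin{equation}\label{typical}
\Pr\{\text{at least }s_0\text{ rows are not typical}\}\le2^{n+1}(2e^{-pn/50})^{s_0/2}\le e^{-Ln}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{long}.a]
On the event in the theorem, a left kernel vector of $G_{n+1}$ has more than $s_0$ nonzero coordinates. Outside the event in (\ref{typical}), some typical row $x$ is therefore in the span of the others. Fix its index and let $G'$ consist of the other $n$ rows. Then $\ker G'=\ker G_{n+1}$.

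As a function of $G'$, choose an invertible submatrix of maximal size and a column $i_0$ that it does not use. Let $v\in\ker G'$ have $v_{i_0}=1$ and vanish on the other unused columns. Let $A$ be $G'$ without column $i_0$. Let $\Pi$ be the $0/1$ matrix that matches the unused rows with the unused columns of $A$ in increasing order. Then $A+\Pi$ is invertible, and $v$ without its coordinate $i_0$ equals $(A+\Pi)^{-1}b$, where $-b$ is column $i_0$.

There are at most $(n+1)4^n$ choices of $(i_0,\Pi)$. For each, condition on $b$ and apply Lemma \ref{anti} to $A+\Pi$, with $\Omega$ the set of all its columns. Outside the exceptional events, if $|\operatorname{supp}v|>s_0$, then $x$ is typical and orthogonal to $v$ with probability at most $ne^{-h}$. The total probability is at most $Cn^2e^{-Lpn}$. By (\ref{pn}), the choice $L=2\Lambda+8$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}.a]
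Take $\Lambda=1/a$, so that $e^{-\Lambda pn}\le\kappa^n=o(\lambda)$. By passing to subsequences we may assume that $\lambda$ has a limit in $[0,\infty]$.

Suppose $\lambda\to0$. Theorem \ref{long}.a and Lemma \ref{short}.b, applied to the matrix and its transpose, show that singularity without a zero row or column has probability $o(\lambda)=o(n\kappa^n)$. By Lemma \ref{reduce} this holds for the original matrix too. A zero row or column has probability at most $2n\kappa^n$.

Suppose $\lambda\to\lambda_0\in(0,\infty)$. Theorem \ref{long}.a and Lemma \ref{short}.c show that, up to an event of probability $o(1)$, singularity forces a row or column without marks. Since $p\sim\log n/n$, the $k$th factorial moment of the number of such rows and columns tends to $(2\lambda_0)^k$. The probability that there is one therefore tends to $1-e^{-2\lambda_0}$. If $\lambda\to\infty$, the upper bound is trivial.

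Finally, let the entries vanish with probability $\kappa$. A zero row or column then has probability $(1+o(1))(1-\exp(-2n\kappa^n))$. In the three cases this follows, respectively, from Bonferroni's inequality, the same moment computation, and monotonicity in $\kappa$.
\end{proof}

\section{Proofs in the Wigner case}

We return to the setting of Proposition \ref{key}, with $A$ symmetric. Fix a tuple from Lemma \ref{count} and expose $A_D$. We may assume $\cV\ne\emptyset$. Put
\[
I=I_1\cup I_2,\qquad J=R\setminus(D\cup I),\qquad N=|J|,
\]
and split $J$ into sets $J_1,J_2$ of size at least $\alpha n/5$. Attach the set $I_l$ to each $j\in J_l$, and the set $J_{3-l}$ to each $i\in I_l$. The entries joining the indices to their attached sets form disjoint families.

On $\cR$, the set $E$ of indices that are poor for their attached sets has size at most $4C_1/p=o(n)$. Fix $E$. Define a $J\times I$ matrix $H=H'+H''$ from independent walks:
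\begin{itemize}
\item for $j\in J_l\setminus E$, row $j$ of $H'$ is $X^t_{j,I_l}$;
\item for $i\in I_l\setminus E$, column $i$ of $H''$ is $X^u_{i,J_{3-l}}$.
\end{itemize}
All other entries of $H'$ and $H''$ are zero. For each $v\in\cV$, apply Lemma \ref{dom} to the equations of $Av=b$ indexed by $I\cup J$. Summing over $v$ gives
\begin{equation}\label{toH}
\Pr\{Av=b\text{ for some }v\in\cV,\text{ and the set of poor indices is }E\mid A_D\}\le\E\cN,
\end{equation}
where $\cN=\#\{v\in\cV:Hv_I=0,\ H^{\mathsf T}v_J=0\}$.

\begin{lemma}\label{block}
$\E\cN\le e^{Cn}(K/4)^{-\alpha n/4}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the dimension of the solution space.} Let $\cL\subset\R^J$ be spanned by the restrictions to $J$ of the rows of $A_D$, and put
\[
\cK=\{w\in\R^I:Hw\in\cL\}.
\]
For every $H$ there are sets $S\subset T\subset J$ and $I'\subset I$ such that:
\begin{itemize}
\item on $\ker A_D$, the functionals $v\mapsto H_jv_I$ with $j\in S$ are a basis of the span of those with $j\in J$;
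\item $|T|\le12m$, and restriction to $T$ is injective on $\operatorname{im}H+\cL$;
\item $I'$ is a pivot set of $\cK$.
\end{itemize}
Fix these sets, at a cost $8^n$, and write $s=|S|\le2m$ and $k=|I'|\le2m$. Let $\mathcal A$ be the event that the three conditions hold and $\cN>0$.

The space $\ker A_D$ has dimension $N+2m$. The equations $Hv_I=0$ cut out a subspace of codimension $s$, which contains the orthogonal complement of $\cL$ in $\R^J$. On this complement $H^{\mathsf T}$ has rank $2m-k$. So the solutions in $U_0$ form an affine space of dimension at most $N-s+k$. Since $N-12m\ge\alpha n/4$, Lemma \ref{count}.c gives
\[
\cN\le e^{Cn}(K/4)^{-\alpha n/4}\tau^{-(N-s+k)}\quad\text{on }\mathcal A.
\]
It remains to prove
\begin{equation}\label{goal}
\Pr\{\mathcal A\}\le e^{Cn}\tau^{N-s+k}.
\end{equation}

\emph{Step 2: two consequences of $\mathcal A$.} Order $\cV$, and let $v^*$ be its first element with $H_Sv^*_I=0$. It depends only on $H_S$ and exists on $\mathcal A$. On $\mathcal A$, every functional $H_jv_I$ is constant on $\{v\in U_0:H_Sv_I=0\}$, and the constant is zero because $\cN>0$. Hence
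\begin{equation}\label{first}
H_jv_I^*=0\quad\text{for all }j\in J\setminus S.
\end{equation}

Also, on $\mathcal A$, the space $\cK$ equals $\{w:H_Tw\in\cL|_T\}$. For $w$ in this space, $Hw$ is the unique element of $\cL$ whose restriction to $T$ is $H_Tw$. We use this description from now on, so that $\cK$ is a function of $H_T$, and $\mathcal A$ implies:
\begin{equation}\label{second}
\text{for }j\in J\setminus T,\text{ the functional }H_j|_{\cK}\text{ has a value prescribed by }H_T.
\end{equation}
We need only consider values of $H_T$ for which $H_Tv_I^*=0$ and $I'$ is a pivot set of $\cK$. In particular $v_I^*\in\cK$.

For $Q\subset J$, the $Q$-data of $H''$ are the data of its column walks for the corresponding sets $Q\cap J_l$. Let $\nu_i(Q)$ be the quantity $\nu$ for column $i$, and put $\bar\nu(Q)=\sum_{i\in I'\setminus E}\nu_i(Q)$. If $|Q|\le14m$, then $|Q|\le\varepsilon|J_l|$. Lemma \ref{free}.b and (\ref{epsr}) then give, for $i\notin E$,
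\begin{equation}\label{nu}
\Pr\{\nu_i(Q)\le\varepsilon u\}\le\tau^2,\qquad \E\,r^{-\nu_i(Q)}\le\tau .
\end{equation}

\emph{Step 3: small $k$.} Suppose that $\tau^k\ge e^{-mt/(4r^2)}$. Expose the $T$-data of $H''$, then $H'_S$, and then $H'_{T\setminus S}$. By (\ref{product}), the equations (\ref{first}) with $j\in T\setminus S$ hold with conditional probability at most $e^{8n}\tau^{|T\setminus(S\cup E)|}$. Now $H_T$ and $\cK$ are known.

Put $J'=J\setminus(T\cup E)$. Regard each $H_j|_\cK$, $j\in J'$, as an element of a finitely generated subgroup of the dual space $\cK^*$. By Fourier inversion, the conditional probability of (\ref{second}) is at most
\begin{equation}\label{integral}
\int|\Psi(\theta)|\prod_{j\in J'}f_j(\theta_j)^t\,d\theta,\qquad\theta=(\theta_j)_{j\in J'} .
\end{equation}
Here $f_j$ is the characteristic function of one step of row $j$ of $H'$, restricted to $\cK$, and $\Psi$ is the conditional characteristic function of the contribution of $H''$. Since $v_I^*\in\cK$, (\ref{product}) gives
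\begin{equation}\label{base}
\prod_{j\in J'}\int f_j^{t_1}\le e^{8n}\tau^{|J'|}.
\end{equation}

Split the integral (\ref{integral}) according to the set $F=\{j\in J':1-f_j(\theta_j)\ge1/(2r^2)\}$. Where $|F|>m$, the integrand is at most $e^{-mt/(4r^2)}\prod f_j^{t_1}\le\tau^k\prod f_j^{t_1}$.

Now fix $F$ with $|F|\le m$, and put $Q=T\cup E\cup F$, intersected with $J$. Then $|Q|\le14m$. The function $|\Psi|$ is at most the conditional average of the modulus of the characteristic function given the $Q$-data. Given those data, keep one free step in each of the $\bar\nu(Q)$ counted cells, and bound all other factors by $1$.

Each kept step has a nonnegative characteristic function that involves only the $\theta_j$ with $j\in J'\setminus F$. Its contribution vanishes with probability at most $2\beta\le1/r$. The groups generated by the values of the kept steps have a direct sum. Indeed, distinct cells of one column occupy disjoint rows, and the coordinates in $I'$ are linearly independent functionals on $\cK$.

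Apply Lemma \ref{comp} with $\ell=r$ to the variables indexed by $J'\setminus F$, and use $f_j^t\le f_j^{t_1}$ for $j\in F$. By (\ref{base}), this part of (\ref{integral}) is at most
\[
e^{8n}\tau^{|J'|}\,\E\bigl(r^{-\bar\nu(Q)}\bigm|T\text{-data}\bigr).
\]
This bound does not depend on $H'_T$. We may therefore multiply it by the bound for the rows in $T\setminus S$ and average over the $T$-data. The columns of $H''$ are independent, so (\ref{nu}) gives $\E r^{-\bar\nu(Q)}\le\tau^{k-|E|}$. Summing over $F$ and using (\ref{discard}) proves (\ref{goal}).

\emph{Step 4: large $k$.} Suppose that $\tau^k<e^{-mt/(4r^2)}$. Since $\tau\ge e^{-2h}$, we have $k\ge mt/(8r^2h)\ge cn$. In particular $|E|\le k/4$.

If $\bar\nu(T)<\varepsilon uk/4$, then at least $k/2$ columns in $I'\setminus E$ have $\nu_i(T)\le\varepsilon u$. By (\ref{nu}) this has probability at most $2^n\tau^k$. Given $H''$ and $H'_S$, the equations (\ref{first}) hold with probability at most $e^{Cn}\tau^{N-s}$, by (\ref{product}) and (\ref{discard}). So this part of $\mathcal A$ satisfies (\ref{goal}).

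If $\bar\nu(T)\ge\varepsilon uk/4$, condition on $H'$, the $T$-data, and the columns of $H''$ outside $I'$. Because $I'$ is a pivot set of $\cK$, (\ref{second}) prescribes the remaining columns of $H''$. By Lemma \ref{free}.a this has probability at most
\[
(2\beta)^{\varepsilon uk/4}\le(2\beta)^{cpn^2}\le\tau^n
\]
for small $\sigma$. As $N-s+k\le n$, (\ref{goal}) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key} for Wigner matrices]
Sum (\ref{toH}) over $E$ and over the list of Lemma \ref{count}. By Lemma \ref{block} and (\ref{regular}), the probability in the proposition is at most
\[
e^{Cn}(K/4)^{-\alpha n/4}+e^{-pn^2/2}+e^{-(L+6)n}.
\]
Since $C$ does not depend on $K$, this is at most $e^{-(L+5)n}$ for large $K$.
\end{proof}

Lemma \ref{anti} is now available for Wigner matrices. The last step uses the decoupling argument of Costello, Tao and Vu \cite{CTV}.

\begin{proof}[Proof of Theorem \ref{long}.b]
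On the event in the theorem, and outside the event in (\ref{typical}), some kernel vector of $W_{n+1}$ is nonzero at the index $i$ of a typical row. Fix $i$. Let $A$ be obtained by deleting row and column $i$, and let $x$ be row $i$ without its diagonal entry. Neither deletion changes the rank. Comparing dimensions, we see that $\ker A$ consists of the kernel vectors of $W_{n+1}$ that vanish at $i$.

Suppose first that $A$ is singular. Then $x\perp\ker A$, and all nonzero vectors of $\ker A$ have more than $s_0$ nonzero coordinates. As a function of $A$, choose $F\subset[n]$ whose complement indexes an invertible principal submatrix of size $\operatorname{rank}A$, and choose $j\in F$. Let $\Pi$ be the diagonal matrix with ones on $F$ and zeros elsewhere. Then $A+\Pi$ is invertible, and the vector $v\in\ker A$ with $v_F=e_j$ equals $(A+\Pi)^{-1}e_j$. Apply Lemma \ref{anti} with $\Omega=[n]$ to each of the at most $n2^n$ choices of $(F,j)$. This case has probability at most $n2^ne^{-(L+2)n}+ne^{-h}$.

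Suppose now that $A$ is invertible. Then $x^{\mathsf T}A^{-1}x=\xi_{ii}$. Write $x=y+z$, with $y$ supported on the first half of the indices and $z$ on the second half $\Omega$. Let $y'$ be an independent copy of $y$, and put $v=A^{-1}(y-y')$. By Cauchy--Schwarz over $(A,z)$, the square of the probability of this case is at most the probability that $A$ is invertible, $y+z$ is typical, and
\begin{equation}\label{dec}
2z\cdot v=y'^{\mathsf T}A^{-1}y'-y^{\mathsf T}A^{-1}y .
\end{equation}
We distinguish three ranges for the support of $v$.

If $|\operatorname{supp}v|\ge s_0$, condition on $y,y'$ and apply Lemma \ref{anti} to (\ref{dec}). The contribution is at most $e^{-(L+2)n}+ne^{-h}$.

If $s_1<|\operatorname{supp}v|<s_0$, the contribution is at most $2e^{-h}$, by Lemma \ref{short}.a.

If $|\operatorname{supp}v|\le s_1$, condition on $A$ and $y'$. Then $y$ lies in one of at most $n^{s_1}\le\beta^{-pn/40}$ affine subspaces of dimension $s_1\le pn/40$. Fix one of them and a pivot set for it. Since $y$ has at least $pn/5$ active cells, at least $pn/10$ of them miss the pivot set. Given the set of active cells and the rest of $y$, the samples in these cells are prescribed. The contribution is at most $\beta^{pn/10-pn/40}\le e^{-h}$.

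Take the square root, add the first case, and sum over $i$. The event in the theorem has probability at most $Cn^2e^{-Lpn/2}$. With $L=2\Lambda+8$, this is at most $e^{-\Lambda p(n+1)}$, by (\ref{pn}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}.b]
Again take $\Lambda=1/a$, use Lemma \ref{reduce}, and assume that $\lambda$ has a limit. If $\lambda\to0$, Theorem \ref{long}.b and Lemma \ref{short}.b show that singularity without a zero row has probability $o(\lambda)$. A zero row has probability at most $\lambda$.

If $\lambda\to\lambda_0\in(0,\infty)$, Theorem \ref{long}.b and Lemma \ref{short}.c show that, up to probability $o(1)$, singularity forces a row without marks. The $k$th factorial moment of the number of such rows is
\[
n(n-1)\cdots(n-k+1)\,\kappa^{k(n-1)-\binom k2}\longrightarrow\lambda_0^k .
\]
So the probability that there is one tends to $1-e^{-\lambda_0}$. If $\lambda\to\infty$, the upper bound is trivial.

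If the diagonal is zero and the other entries vanish with probability $\kappa$, a zero row has probability $(1+o(1))(1-e^{-\lambda})$. As before, this follows from Bonferroni's inequality, the moment computation, and monotonicity in $\kappa$. This gives equality.
\end{proof}

\end{document}
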